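\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\id}{\mathrm{id}}
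\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Convergence Proof of Policy Optimization for\\ Continuous-time Linear-Quadratic Graphon Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plank and Zhang showed that a bilevel policy gradient algorithm finds the Nash equilibrium of a finite-horizon linear-quadratic graphon mean field game. We give a short, self-contained proof of their theorem by expanding around the optimal feedback. The slope error satisfies a scalar integral recursion, the intercept solves a least-squares problem, and the outer loop is a perturbed contraction. The proof uses no gradient dominance, covariance bounds, maximum principle or resolvent estimate, and it needs no smallness condition on the initial slope. An example shows that the original intercept bound is off by one outer iteration. We prove it with the original constant after one more iteration, and with a corrected constant at the original iteration count.
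\end{abstract}

\section{Introduction}

Graphon mean field games (GMFGs) describe large populations in which the influence of one player on another is given by a kernel. In the linear-quadratic (LQ) case the Nash equilibrium (NE) consists of affine policies, with one slope for the whole population and one intercept for each player. This makes LQ-GMFGs a natural test for policy gradient (PG) methods with heterogeneous players.

Plank and Zhang \cite{PZ} proposed an algorithm for these games which takes gradient steps in the slope, then takes gradient steps in the intercepts, and then refreshes the population mean. Their main result, \cite[Theorem 2.10]{PZ}, states that logarithmically many outer iterations, each with logarithmically many gradient steps, reach the NE to a prescribed accuracy. The proof passes through more than twenty auxiliary results. It treats the slope by a Polyak-{\L}ojasiewicz inequality, an almost smoothness inequality and two-sided covariance bounds. It treats the intercept by the maximum principle and a resolvent estimate for Hilbert-Schmidt Volterra operators. Eleven lemmas then propagate the errors through the outer loop.

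\paragraph{Our work.}
We prove that theorem by elementary means and without using any result of \cite{PZ}. The only fact imported from control theory is the solvability of the standard Riccati equation.

\begin{itemize}
\item Theorem \ref{thm:main} covers all models, initializations, stepsizes and mean field oracles allowed in \cite[Theorem 2.10]{PZ}. The number of outer iterations is the same, and the inner iteration counts are explicit and logarithmic.

\item One of the three bounds in \cite[Theorem 2.10]{PZ}, namely $\|G^{(N)}-G^*\|\le \varepsilon M_G$ for the intercept, is false as printed (Appendix \ref{app:example}). We prove the other two as printed. We prove the third with the printed constant $M_G$ at iteration $N+1$, and also at iteration $N$ with a constant that is in general optimal up to a factor of two.

\item The argument gives slightly more. The slope converges uniformly in time, with a geometric factor independent of the horizon and of the state covariance. The smallness assumption involves the model only, so the initial slope may be any bounded function.
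\end{itemize}

\paragraph{Our approaches.}
The excess cost of a control is its squared distance from the optimal feedback. We use this classical fact in both inner loops.

For the slope, it says that the value matrix $P^K_t$ exceeds the optimal one by an integral over $[t,T]$ which is quadratic in $K-K^*$. A gradient step therefore contracts the error at time $t$, up to a term involving only later times. Once the iterates are bounded, an exponential weight in time absorbs this term. There is no need to quantify the decrease of the cost.

For the intercept, it says that the cost is a constant plus $\|R^{1/2}V(G-\hat G)\|^2$ for a linear operator $V$. The linear ODE that defines $V$ can be written with either $K$ or $K^*$ in its drift. Gronwall's inequality bounds $V$ from above in the first form and from below in the second.

Finally, one more application of Gronwall's inequality compares an outer iteration with the exact update of the population mean, which is a contraction.

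\paragraph{Most related works.}
We know of no proof of \cite[Theorem 2.10]{PZ} other than the original one. We take from \cite{PZ} the algorithm, the formula for the best intercept at a given slope, and the final recursion for the error in the population mean.

\vspace{2mm}
\noindent\textit{Policy gradient methods.}
The analysis of LQ problems through gradient dominance originates in \cite{FGKM} and was extended to finite-horizon continuous-time problems in \cite{GRZ}. Our a priori bound on the slopes is the argument of \cite[Proposition 3.5]{GRZ}, which we reproduce in full. It rests on a monotonicity of value matrices that goes back to Kleinman \cite{Kl}; see \cite{BMM} for natural gradients. Contraction arguments for PG methods appear in \cite{RSZ}, for nonlinear problems under conditions such as a short horizon. Exponential weights in time are due to Bielecki \cite{Bi} and were applied to policy iteration in \cite{KSS}. An error recursion with a quadratic remainder is used for a discrete-time actor-critic method in \cite{AC}.

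\vspace{2mm}
\noindent\textit{Learning in mean field and network games.}
Bilevel schemes for LQ games with homogeneous players were analyzed as inexact fixed point iterations in \cite{FYCW,WHYW}. The characterization of the NE of an LQ-GMFG by a contraction is in \cite{GCH}. The later paper \cite{PZ2} treats finite-player games with a different policy parameterization, again through gradient dominance and strong convexity.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the order on symmetric matrices and self-adjoint operators. The norms $\|\cdot\|_{L^2}$ and $\|\cdot\|_{L^\infty}$ are taken over $[0,T]$. With $I=[0,1]$, let $\cC=\cC([0,T],L^2(I,\R^d))$, normed by $\|\mu\|_\cC=\sup_t\|\mu_t\|_{L^2(I)}$, and let $L^2_B=L^2([0,T],L^2(I,\R^k))$. Statements about a player $\alpha$ or a time $t$ are meant almost everywhere. A dot denotes a time derivative, and ODEs are understood in integral form.

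\section{Problem formulation and main results}

This section recalls the game and the algorithm of \cite{PZ} and states the results. The proofs are in Section \ref{sec:analysis}.

\subsection{Mathematical setup of LQ-GMFGs}

\paragraph{LQ-GMFG and its NE.}
Fix $T>0$ and a symmetric kernel $W\in L^2(I^2)$. The operator $(\W f)(\alpha)=\int_I W(\alpha,\beta)f(\beta)\,d\beta$ on $L^2(I,\R^d)$ has norm at most $w\coloneqq\|W\|_{L^2(I^2)}$. The coefficients $A,\bar A,D,H,Q$ (of size $d\times d$), $B$ (of size $d\times k$) and $R$ (of size $k\times k$) are continuous on $[0,T]$, and $\bar Q,\bar H$ are $d\times d$ matrices. We assume $Q\succeq0$, $\bar Q\succeq0$ and $\lmin I_k\preceq R\preceq\lmax I_k$ with $\lmin>0$, and we set $b\coloneqq\|B\|_{L^\infty}$.

Player $\alpha\in I$ has a square integrable initial state $\xi^\alpha$ and an independent Brownian motion $\mathsf B^\alpha$. The initial means $\Ex[\xi]=(\Ex[\xi^\alpha])_{\alpha\in I}$ belong to $L^2(I,\R^d)$. A population mean $\mu\in\cC$ determines the aggregate $Z=\W\mu$. Given $Z$, player $\alpha$ chooses a square integrable control $U$, progressively measurable for the filtration of $(\xi^\alpha,\mathsf B^\alpha)$, to minimize
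\begin{equation}\label{eq:cost}
J^\alpha(U,Z^\alpha)=\Ex\bigg[\int_0^T\Big(|Q^{1/2}(X_t-HZ^\alpha_t)|^2+|R^{1/2}U_t|^2\Big)dt+|\bar Q^{1/2}(X_T-\bar HZ^\alpha_T)|^2\bigg],
\end{equation}
where $dX_t=(AX_t+BU_t+\bar AZ^\alpha_t)\,dt+D\,d\mathsf B^\alpha_t$ and $X_0=\xi^\alpha$.

\begin{definition}
An NE consists of $\mu^*\in\cC$ and controls $(U^{*,\alpha})_{\alpha\in I}$ such that, for the aggregate $Z=\W\mu^*$, the control $U^{*,\alpha}$ minimizes \eqref{eq:cost} and its state has mean $\mu^{*,\alpha}$.
\end{definition}

\paragraph{Characterization of NEs.}
Under the above conditions, the Riccati equation
\begin{equation}\label{eq:riccati}
\dot P^*+A^\top P^*+P^*A-P^*BR^{-1}B^\top P^*+Q=0,\qquad P^*_T=\bar Q,
\end{equation}
has a unique solution on $[0,T]$, and $P^*\succeq0$ \cite[Chapter 6, Theorem 7.2]{YZ}. Put $K^*\coloneqq-R^{-1}B^\top P^*$. For $\mu\in\cC$ and $Z=\W\mu$, define $g[\mu]\in L^2_B$ by\footnote{The terminal value of $S$ is printed with the opposite sign in \cite[(2.5d)]{PZ}. The sign used here is dictated by \eqref{eq:cost}, and it affects no estimate.}
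\begin{equation}\label{eq:S}
g[\mu]\coloneqq-R^{-1}B^\top S,\qquad \dot S=-(A+BK^*)^\top S+(QH-P^*\bar A)Z,\qquad S_T=-\bar Q\bar HZ_T.
\end{equation}
A slope $K\in L^\infty([0,T],\R^{k\times d})$ and an intercept $G\in L^2_B$ define the policies $U_t=K_tX_t+G^\alpha_t$. When all players follow them, the population mean is the solution $\nu=\Phi[K,G]\in\cC$ of
\begin{equation}\label{eq:Phi}
\dot\nu=(A+BK+\bar A\W)\nu+BG,\qquad\nu_0=\Ex[\xi].
\end{equation}
Let $\cT\mu\coloneqq\Phi[K^*,g[\mu]]$. The constants $\bar M_1$, $M_2$ and $M_G$ below are those of \cite{PZ}:
\begin{gather*}
\bar M_1\coloneqq T\big(\|A\|_{L^\infty}+b\|K^*\|_{L^\infty}+\|\bar A\|_{L^\infty}w\big),\\
c\coloneqq\big(|\bar Q||\bar H|+T(\|P^*\|_{L^\infty}\|\bar A\|_{L^\infty}+\|Q\|_{L^\infty}\|H\|_{L^\infty})\big)w,\\
M_2\coloneqq\frac{Tb^2c}{\lmin(1-\bar M_1)^2},\qquad M_G\coloneqq1+\frac{\sqrt T\,bc}{\lmin(1-\bar M_1)}.
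\end{gather*}

\begin{assumption}\label{ass:small}
$\bar M_1<1$ and $M_2\in(0,1)$.
\end{assumption}

\begin{proposition}\label{prop:NE}
Under Assumption \ref{ass:small}, all $\mu,\mu'\in\cC$ satisfy
\[
\|g[\mu]-g[\mu']\|_{L^2_B}\le(M_G-1)\|\mu-\mu'\|_\cC,\qquad\|\cT\mu-\cT\mu'\|_\cC\le M_2\|\mu-\mu'\|_\cC.
\]
The game has a unique NE. Its mean $\mu^*$ is the fixed point of $\cT$, and its policy has slope $K^*$ and intercept $G^*\coloneqq g[\mu^*]$.
\end{proposition}

\subsection{Policy optimization algorithm for LQ-GMFGs}

Freeze an aggregate $Z$. Under the policy $(K,G^\alpha)$, the mean $x$ and the covariance $\vartheta=\vartheta^{K,\alpha}$ of the state of player $\alpha$ solve
\begin{alignat}{2}
\dot x&=(A+BK)x+BG^\alpha+\bar AZ^\alpha,&\qquad x_0&=\Ex[\xi^\alpha],\label{eq:mean}\\
\dot\vartheta&=(A+BK)\vartheta+\vartheta(A+BK)^\top+DD^\top,&\vartheta_0&=\Cov[\xi^\alpha].\label{eq:cov}
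\end{alignat}
The algorithm uses the contributions of the covariance and of the mean to the cost:
\begin{align*}
J_1^\alpha(K)&\coloneqq\int_0^T\tr\big((Q+K^\top RK)\vartheta\big)\,dt+\tr(\bar Q\vartheta_T),\\
J_2^\alpha(K,G^\alpha,Z^\alpha)&\coloneqq\int_0^T\Big(|Q^{1/2}(x-HZ^\alpha)|^2+|R^{1/2}(Kx+G^\alpha)|^2\Big)dt+|\bar Q^{1/2}(x_T-\bar HZ^\alpha_T)|^2.
\end{align*}
With gradients taken in $L^2$, its two updates are
\begin{align}
K&\leftarrow K-\eta_K\nabla_KJ_1^\alpha(K)\,(\vartheta^{K,\alpha})^{-1},\label{eq:Kstep}\\
G^\alpha&\leftarrow G^\alpha-\eta_G\nabla_GJ_2^\alpha(K,G^\alpha,Z^\alpha),\qquad\alpha\in I.\label{eq:Gstep}
\end{align}
In \eqref{eq:Kstep}, $\alpha$ is any player with $\Cov[\xi^\alpha]\succ0$. We assume that there is one, which is weaker than \cite[Assumption 2.4]{PZ}. Lemma \ref{lem:P} shows that \eqref{eq:Kstep} is the map $K\mapsto K-2\eta_KF^K$, where $F^K\coloneqq RK+B^\top P^K$ and
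\begin{equation}\label{eq:lyap}
\dot P^K+(A+BK)^\top P^K+P^K(A+BK)+Q+K^\top RK=0,\qquad P^K_T=\bar Q.
\end{equation}

\begin{algorithm}[H]
\caption{Policy optimization for LQ-GMFGs \cite[Algorithm 1]{PZ}}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K^{(0)}\in L^\infty$, $G^{(0)}\in L^2_B$, $\mu^{(0)}\in\cC$, stepsizes $\eta_K,\eta_G$, and counts $L^K_n,L^G_n$.
\FOR{$n=0,1,2,\dots$}
\STATE Apply \eqref{eq:Kstep} $L^K_n$ times to $K^{(n)}$, and call the result $K^{(n+1)}$.
\STATE Apply \eqref{eq:Gstep} $L^G_n$ times to $G^{(n)}$, with $K=K^{(n+1)}$ and $Z=\W\mu^{(n)}$, and call the result $G^{(n+1)}$.
\STATE Obtain from a mean field oracle an approximation $\mu^{(n+1)}\in\cC$ of $\Phi[K^{(n+1)},G^{(n+1)}]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of policy optimization methods for LQ-GMFGs}

From now on, $K^{(0)}\in L^\infty$ and $0<\eta_K\le1/(2\lmax)$. Let $K^{[\ell]}$ be the result of $\ell$ steps of \eqref{eq:Kstep} from $K^{(0)}$, so that $K^{(n+1)}=K^{[\ell_n]}$ with $\ell_n\coloneqq L^K_0+\dots+L^K_n$. Set
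\[
C_0\coloneqq\max\Big\{\|K^{(0)}\|_{L^\infty},\frac b\lmin\|P^{K^{(0)}}\|_{L^\infty}\Big\},\qquad
\Lambda\coloneqq e^{T(\|A\|_{L^\infty}+bC_0+\|\bar A\|_{L^\infty}w)},\qquad\kappa\coloneqq\sqrt T\,b\Lambda.
\]
The results on the two inner loops do not require Assumption \ref{ass:small}.

\paragraph{Convergence of the slope parameter.}
Let $q_K\coloneqq1-\eta_K\lmin$ and $\gamma\coloneqq4bC_0\Lambda^2\,\lmax/\lmin$.

\begin{theorem}\label{thm:K}
The slopes $K^*$ and $K^{[\ell]}$, $\ell\ge0$, have $L^\infty$-norm at most $C_0$, and
\[
\|K^{[\ell]}-K^*\|_{L^\infty}\le e^{\gamma T}q_K^\ell\,\|K^{(0)}-K^*\|_{L^\infty}.
\]
In particular, $\|K^{[\ell]}-K^*\|_{L^2}\le C_Kq_K^\ell$ with $C_K\coloneqq\sqrt Te^{\gamma T}\|K^{(0)}-K^*\|_{L^\infty}$.
\end{theorem}

\paragraph{Convergence of the intercept parameter.}
For $\mu\in\cC$, let $\hat x[\mu]\in\cC$ be the family of solutions of \eqref{eq:mean} with $K=K^*$, $G=g[\mu]$ and $Z=\W\mu$. For a slope $K$, put
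\begin{equation}\label{eq:Ghat}
\hat G[K,\mu]\coloneqq g[\mu]-(K-K^*)\hat x[\mu].
\end{equation}

\begin{theorem}\label{thm:G}
Let $K=K^{[\ell]}$, $\mu\in\cC$ and $Z=\W\mu$. The functional $J^\alpha_2(K,\cdot,Z^\alpha)$ is quadratic, its Hessian $\cH_\ell$ depends on neither $\alpha$ nor $\mu$, and with $\delta\coloneqq2\sqrt TC_0\kappa$,
\[
2\lmin(1+\delta)^{-2}\,\id\preceq\cH_\ell\preceq2\lmax(1+\delta)^2\,\id.
\]
Let $m,L>0$ be any constants with $m\,\id\preceq\cH_\ell\preceq L\,\id$ for all $\ell$, and let $\eta_G\in(0,2/L)$. Then each step of \eqref{eq:Gstep} multiplies $\|G-\hat G[K,\mu]\|_{L^2_B}$ by at most $q_G\coloneqq\max\{1-\eta_Gm,\ \eta_GL-1\}<1$.
\end{theorem}

\paragraph{Convergence to the NE policy.}
Given tolerances $\omega_n>0$, define
\[
\tau_n\coloneqq\frac{\omega_n}{3\max\{1,\kappa\}},\qquad
r_n\coloneqq1+\|\hat x[\mu^{(n)}]\|_\cC+\|\cT\mu^{(n)}\|_\cC,\qquad
s_n\coloneqq\|G^{(n)}-\hat G[K^{(n+1)},\mu^{(n)}]\|_{L^2_B}.
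\]
Here $r_n$ is determined before $L^K_n$ is chosen, and $s_n$ before $L^G_n$ is chosen.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:small} holds, $\eta_K\in(0,1/(2\lmax)]$ and $\eta_G\in(0,2/L)$. In each outer iteration of Algorithm \ref{algo}, let the inner counts and the oracle satisfy
\begin{equation}\label{eq:inner}
C_Kr_nq_K^{\ell_n}\le\tau_n,\qquad s_nq_G^{L^G_n}\le\tau_n,\qquad\|\mu^{(n+1)}-\Phi[K^{(n+1)},G^{(n+1)}]\|_\cC\le\frac{\omega_n}3.
\end{equation}
Let $\varepsilon>0$ and $N\ge1$ be such that
\begin{equation}\label{eq:outer}
N\ge-\frac1{\log M_2}\log\frac{2\|\mu^{(0)}-\mu^*\|_\cC}\varepsilon,\qquad\sum_{n=0}^{N-1}M_2^{N-1-n}\omega_n\le\frac\varepsilon2.
\end{equation}
\begin{enumerate}[(1)]
\item With $M_G'\coloneqq\max\{1,(M_G-1)/M_2\}=\max\{1,(1-\bar M_1)/(\sqrt Tb)\}$,
\[
\|K^{(N)}-K^*\|_{L^2}\le\varepsilon,\qquad\|G^{(N)}-G^*\|_{L^2_B}\le\varepsilon M_G',\qquad\|\mu^{(N)}-\mu^*\|_\cC\le\varepsilon.
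\]
\item After one more outer iteration, with $\omega_N\le(1-M_2)\varepsilon$,
\[
\|K^{(N+1)}-K^*\|_{L^2}\le\varepsilon,\qquad\|G^{(N+1)}-G^*\|_{L^2_B}\le\varepsilon M_G,\qquad\|\mu^{(N+1)}-\mu^*\|_\cC\le\varepsilon.
\]
\end{enumerate}
\end{theorem}

Neither constant depends on $\varepsilon$. The constant $M_G$ decreases as $w$ decreases, and $M_G'$ is bounded independently of the graphon.

\begin{remark}[\textbf{Number of gradient steps}]
The first two conditions in \eqref{eq:inner} hold as soon as
\[
L^K_n\ge\frac1{\eta_K\lmin}\log\frac{C_Kr_n}{\tau_n},\qquad L^G_n\ge\frac1{1-q_G}\log\frac{s_n}{\tau_n}.
\]
If all $\omega_n\le1$, then \eqref{eq:onestep} below bounds $\mu^{(n)}$ and $G^{(n)}$ uniformly in $n$, $N$ and $\varepsilon$. The same is then true of $r_n$ and $s_n$, since $g$, $\hat x$ and $\cT$ are continuous affine maps. Thus $O(1+\log(1/\omega_n))$ inner steps suffice. The choice $\omega_n=(1-M_2)\varepsilon/2$ is admissible in both parts of the theorem and gives the total $O(\log^2(1/\varepsilon))$ found in \cite{PZ}.

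The thresholds in \cite[Section 4.4.6]{PZ} have the same form with other constants. The geometric factor for the slope there is at least $q_K^{1/2}$, so ours is smaller, while our prefactor $C_K$ may be larger.
\end{remark}

\begin{remark}[\textbf{Relation to the original statement}]
The hypotheses of \cite{PZ} on the model and the stepsizes imply ours. The stepsizes there satisfy $\eta_K<1/(2\lmax)$ and $\eta_G<2/L$, with $L$ a uniform upper bound for the Hessians. In place of $\bar M_1<1$, \cite[Assumption 2.9]{PZ} requires $M_1<1$, where $M_1$ is obtained from $\bar M_1$ by replacing $\|K^*\|_{L^\infty}$ with a bound for all $\|K^{[\ell]}\|_{L^\infty}$. Theorem \ref{thm:K} gives $\bar M_1\le M_1$. The oracle condition and \eqref{eq:outer} are unchanged.

The conclusion of \cite[Theorem 2.10]{PZ} is part (1) with $M_G$ in place of $M'_G$. This follows from part (1) when $\sqrt Tb\ge1-\bar M_1$, but it fails in general by Appendix \ref{app:example}. The reason is that $G^{(N)}$ responds to $\mu^{(N-1)}$, whereas the last display of the proof in \cite{PZ} estimates it through $\mu^{(N)}$.
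\end{remark}

\section{Convergence analysis}\label{sec:analysis}

We first record two standard identities, and then treat the slope, the intercept and the outer loop in turn. We use Gronwall's inequality in the following form. Suppose that $\dot y=\mathsf A_ty+f$ in a Hilbert space and $T\|\mathsf A_t\|_{\mathrm{op}}\le\theta$. Then for every $t_0\in[0,T]$,
\begin{equation}\label{eq:gronwall}
\sup_{t\in[0,T]}\|y_t\|\le e^\theta\Big(\|y_{t_0}\|+\int_0^T\|f_t\|\,dt\Big).
\end{equation}

\subsection{Identities for the cost functional}

\begin{lemma}\label{lem:square}
Let $\mu\in\cC$, $Z=\W\mu$ and $g=g[\mu]$. Up to additive constants that do not depend on the control or the policy,
\begin{align*}
J^\alpha(U,Z^\alpha)&=\Ex\,\|R^{1/2}(U-K^*X-g^\alpha)\|_{L^2}^2,\\
J_2^\alpha(K,G^\alpha,Z^\alpha)&=\|R^{1/2}((K-K^*)x+G^\alpha-g^\alpha)\|_{L^2}^2.
\end{align*}
\end{lemma}

\begin{proof}
Drop the index $\alpha$ and let $v(t,x)=x^\top P^*_tx+2x^\top S_t$. For all $x\in\R^d$ and $u\in\R^k$,
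\[
\partial_tv+(\nabla_xv)^\top(Ax+Bu+\bar AZ)+|Q^{1/2}(x-HZ)|^2+|R^{1/2}u|^2=|R^{1/2}(u-K^*x-g)|^2+\varphi_t,
\]
where $\varphi$ depends on $t$ only. Indeed, the terms containing $u$ agree by the definitions of $K^*$ and $g$. Of the others, those quadratic in $x$ agree by \eqref{eq:riccati}, and those linear in $x$ by \eqref{eq:S}. The terminal cost is $v(T,\cdot)$ plus a constant, and the It\^o correction $\tr(P^*DD^\top)$ does not depend on the control. Applying It\^o's formula to $v(t,X_t)$ and taking expectations gives the first identity. The second is the special case with $D=0$, initial state $\Ex[\xi^\alpha]$ and $U=Kx+G^\alpha$.
\end{proof}

\begin{lemma}\label{lem:P}
Let $K,K'\in L^2([0,T],\R^{k\times d})$, $\Delta=K'-K$ and $\Xi=\Delta^\top F^K+(F^K)^\top\Delta+\Delta^\top R\Delta$. Let $Y(s,t)$ be the transition matrix of $A+BK'$. Then
\begin{equation}\label{eq:Pdiff}
P^{K'}_t-P^K_t=\int_t^TY(s,t)^\top\,\Xi_s\,Y(s,t)\,ds.
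\end{equation}
Moreover, the update \eqref{eq:Kstep} is well defined and equals $K\mapsto K-2\eta_KF^K$.
\end{lemma}

\begin{proof}
Substituting $K'=K+\Delta$ and using \eqref{eq:lyap} gives
\begin{equation}\label{eq:Xi}
\dot P^K+(A+BK')^\top P^K+P^K(A+BK')+Q+(K')^\top RK'=\Xi.
\end{equation}
Subtracting this from \eqref{eq:lyap} for $K'$ yields $\partial_s[Y^\top(P^{K'}_s-P^K_s)Y]=-Y^\top\Xi_sY$, and \eqref{eq:Pdiff} follows.

Next, integrate $\frac d{dt}\tr(P^K\vartheta^{K',\alpha})$ over $[0,T]$, using \eqref{eq:cov} and \eqref{eq:Xi}. This shows that $J^\alpha_1(K')-\int_0^T\tr(\Xi\,\vartheta^{K',\alpha})\,dt$ does not depend on $K'$, so it equals $J^\alpha_1(K)$. Since $\vartheta^{K',\alpha}\to\vartheta^{K,\alpha}$ uniformly as $\Delta\to0$ in $L^2$, we obtain $\nabla_KJ^\alpha_1(K)=2F^K\vartheta^{K,\alpha}$. Finally, the covariance is invertible for every slope, because $\vartheta^{K',\alpha}_t\succeq Y(t,0)\Cov[\xi^\alpha]Y(t,0)^\top\succ0$.
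\end{proof}

\subsection{Convergence analysis for the slope}

\begin{proof}[Proof of Theorem \ref{thm:K}]
Write $\eta=\eta_K$, $E^\ell=K^{[\ell]}-K^*$, $P^\ell=P^{K^{[\ell]}}$ and $F^\ell=F^{K^{[\ell]}}$, and let $Y_\ell$ be the transition matrix of $A+BK^{[\ell]}$. The stepsize condition gives $\|I_k-2\eta R\|_2\le1-2\eta\lmin$. By \eqref{eq:riccati}, $P^{K^*}=P^*$ and $F^{K^*}=0$. Hence \eqref{eq:Pdiff} with $(K,K')=(K^*,K^{[\ell]})$ reads
\begin{equation}\label{eq:quadratic}
P^\ell_t-P^*_t=\int_t^TY_\ell(s,t)^\top(E^\ell_s)^\top R\,E^\ell_s\,Y_\ell(s,t)\,ds\succeq0.
\end{equation}

\emph{Boundedness.} For $(K,K')=(K^{[\ell]},K^{[\ell+1]})$ we have $\Xi=-4\eta(F^\ell)^\top(I_k-\eta R)F^\ell\preceq0$. Thus $0\preceq P^*\preceq P^\ell\preceq P^0$, so $|B^\top P^*|$ and $|B^\top P^\ell|$ are at most $\lmin C_0$. It follows that $|K^*|\le C_0$ and
\[
|K^{[\ell+1]}|=|(I_k-2\eta R)K^{[\ell]}-2\eta B^\top P^\ell|\le(1-2\eta\lmin)|K^{[\ell]}|+2\eta\lmin C_0.
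\]
By induction $|K^{[\ell]}|\le C_0$. Consequently $|E^\ell|\le2C_0$, and $\|Y_\ell\|_2\le\Lambda$ by \eqref{eq:gronwall}.

\emph{Convergence.} Since $F^{K^*}=0$, the update is $E^{\ell+1}=(I_k-2\eta R)E^\ell-2\eta B^\top(P^\ell-P^*)$. The integrand in \eqref{eq:quadratic} has norm at most $2C_0\Lambda^2\lmax\,|E^\ell_s|$. By the definition of $\gamma$,
\[
|E^{\ell+1}_t|\le(1-2\eta\lmin)|E^\ell_t|+\eta\lmin\,\gamma\int_t^T|E^\ell_s|\,ds.
\]
Suppose that $|E^\ell_t|\le\rho\,e^{\gamma(T-t)}$ on $[0,T]$. As $\gamma\int_t^Te^{\gamma(T-s)}ds\le e^{\gamma(T-t)}$, we get $|E^{\ell+1}_t|\le(1-\eta\lmin)\rho\,e^{\gamma(T-t)}$. Induction, starting from $\rho=\|E^0\|_{L^\infty}$, gives the theorem.
\end{proof}

\subsection{Convergence analysis for the intercept}

\begin{proof}[Proof of Theorem \ref{thm:G}]
Fix a player and drop the index $\alpha$. Write $g$, $\hat x$ and $\hat G$ for $g[\mu]$, $\hat x[\mu]$ and $\hat G[K,\mu]$, and let $E=K-K^*$. By \eqref{eq:Ghat}, $K\hat x+\hat G=K^*\hat x+g$, so $\hat x$ also solves \eqref{eq:mean} for the policy $(K,\hat G)$.

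Let $x$ be the mean under $(K,G)$, and put $h=G-\hat G$, $y=x-\hat x$ and $Vh=h+Ey$. Then $y_0=0$ and
\begin{equation}\label{eq:twoways}
\dot y=(A+BK)y+Bh=(A+BK^*)y+B\,Vh.
\end{equation}
The first form shows that $V$ is a linear operator depending on neither $\alpha$ nor $\mu$. Applying \eqref{eq:gronwall} to each form gives $\|y\|_{L^\infty}\le\kappa\min\{\|h\|_{L^2},\|Vh\|_{L^2}\}$. Since $\|Vh-h\|_{L^2}\le2\sqrt TC_0\|y\|_{L^\infty}$,
\[
(1+\delta)^{-1}\|h\|_{L^2}\le\|Vh\|_{L^2}\le(1+\delta)\|h\|_{L^2}.
\]
Now $Ex+G-g=Vh$, so by Lemma \ref{lem:square}, $J_2$ is a constant plus $\|R^{1/2}Vh\|^2_{L^2}$. Its Hessian is $\cH_\ell=2V^*RV$, where $V^*$ is the adjoint, and the stated bounds follow. A step of \eqref{eq:Gstep} maps $h$ to $(\id-\eta_G\cH_\ell)h$. This self-adjoint operator has spectrum in $[1-\eta_GL,1-\eta_Gm]$, and hence norm at most $q_G$. It remains to square and integrate over $\alpha$.
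\end{proof}

\subsection{Convergence analysis to Nash equilibrium}

\begin{proof}[Proof of Proposition \ref{prop:NE}]
We apply \eqref{eq:gronwall} in $L^2(I,\R^d)$ with $\theta=\bar M_1$, and use $e^\theta\le(1-\theta)^{-1}$. For \eqref{eq:S} this gives $\|S\|_\cC\le c\|\mu\|_\cC/(1-\bar M_1)$. The first bound follows, because $g$ is linear and $\|g[\mu]\|_{L^2_B}\le\sqrt Tb\|S\|_\cC/\lmin$. The difference $y=\cT\mu-\cT\mu'$ solves $\dot y=(A+BK^*+\bar A\W)y+Bg[\mu-\mu']$ with $y_0=0$, so
\[
\|y\|_\cC\le\frac{\sqrt Tb}{1-\bar M_1}(M_G-1)\|\mu-\mu'\|_\cC=M_2\|\mu-\mu'\|_\cC.
\]
By Lemma \ref{lem:square}, the unique best response to $\W\mu$ is given by the policy $(K^*,g[\mu])$. Hence $\mu$ is an equilibrium mean if and only if $\dot\mu=(A+BK^*)\mu+Bg[\mu]+\bar A\W\mu$ and $\mu_0=\Ex[\xi]$, that is, $\mu=\cT\mu$. Banach's fixed point theorem gives exactly one such $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
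Fix $n$ and write $\mu=\mu^{(n)}$, $K=K^{(n+1)}$, $G=G^{(n+1)}$ and $E=K-K^*$. By Theorems \ref{thm:K} and \ref{thm:G} and by \eqref{eq:inner}, both $r_n\|E\|_{L^2}$ and $\|G-\hat G[K,\mu]\|_{L^2_B}$ are at most $\tau_n$. Since $\|E\nu\|_{L^2_B}\le\|E\|_{L^2}\|\nu\|_\cC$ for $\nu\in\cC$, \eqref{eq:Ghat} yields
\begin{equation}\label{eq:policyerror}
\|G-g[\mu]\|_{L^2_B}+\|E\,\cT\mu\|_{L^2_B}\le\tau_n+\|E\|_{L^2}\big(\|\hat x[\mu]\|_\cC+\|\cT\mu\|_\cC\big)\le2\tau_n.
\end{equation}
By \eqref{eq:Phi}, the difference $y=\Phi[K,G]-\cT\mu$ solves
\[
\dot y=(A+BK+\bar A\W)y+B\big(G-g[\mu]+E\,\cT\mu\big),\qquad y_0=0.
\]
Thus $\|y\|_\cC\le2\kappa\tau_n\le2\omega_n/3$ by \eqref{eq:gronwall} and \eqref{eq:policyerror}. Adding the oracle error gives $\|\mu^{(n+1)}-\cT\mu^{(n)}\|_\cC\le\omega_n$. Let $e_n=\|\mu^{(n)}-\mu^*\|_\cC$. Together with Proposition \ref{prop:NE}, these estimates give
\begin{equation}\label{eq:onestep}
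\|K^{(n+1)}-K^*\|_{L^2}\le\omega_n,\quad\ \|G^{(n+1)}-G^*\|_{L^2_B}\le\omega_n+(M_G-1)e_n,\quad\ e_{n+1}\le\omega_n+M_2e_n.
\end{equation}
Iterating the last inequality and using \eqref{eq:outer},
\[
\omega_{N-1}+M_2e_{N-1}\le\sum_{n=0}^{N-1}M_2^{N-1-n}\omega_n+M_2^Ne_0\le\varepsilon.
\]
Part (1) is now \eqref{eq:onestep} with $n=N-1$, since $\omega_n+(M_G-1)e_n\le M_G'(\omega_n+M_2e_n)$. Part (2) is \eqref{eq:onestep} with $n=N$, since $e_N\le\varepsilon$ and $\omega_N\le(1-M_2)\varepsilon$.
\end{proof}

\appendix

\section{The intercept bound at iteration $N$}\label{app:example}

This appendix shows that $M_G'$ cannot be replaced by $M_G$ in Theorem \ref{thm:main}(1), even under the hypotheses of \cite{PZ} and with an exact oracle. It is not used in the proofs above.

Take $d=k=T=1$, $A=\bar A=D=H=Q=0$, $R=\bar Q=\bar H=1$, $W\equiv1$, $B\equiv b\in(0,1/2)$ and $\xi^\alpha\sim\mathcal N(0,1)$. Then
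\[
P^*_t=\frac1{1+b^2(1-t)},\qquad K^*=-bP^*,\qquad\bar M_1=b^2,\qquad M_2=\frac{b^2}{(1-b^2)^2},\qquad M_G=1+\frac b{1-b^2},
\]
and the NE has $\mu^*=0$ and $G^*=0$. Start from $K^{(0)}=K^*$. Assumptions 2.4 and 2.9 of \cite{PZ} hold, with $M_1=2b^2$ for the slope bound used there.

Let $\varepsilon\in(0,1)$ and $\mu^{(0)}\equiv z\coloneqq\varepsilon/(2M_2)$. Then $N=1$ and $\omega_0=\varepsilon/2$ satisfy \eqref{eq:outer}. The solution of \eqref{eq:S} is $S=-zP^*$, so $g[\mu^{(0)}]=bzP^*$. Choose this function as $G^{(0)}$. Both inner loops then start at their minimizers, so $G^{(1)}=G^{(0)}$ for all stepsizes and all inner counts. Since $\int_0^1(P^*_t)^2dt=1/(1+b^2)$,
\[
\|G^{(1)}-G^*\|_{L^2_B}=\frac{(1-b^2)^2}{2b\sqrt{1+b^2}}\;\varepsilon.
\]
For $b=1/10$ this exceeds $4.8\,\varepsilon$, whereas $M_G<1.2$. Moreover, $M_G'=(1-b^2)/b$ here, so the ratio of this error to $\varepsilon M_G'$ tends to $1/2$ as $b\to0$. Hence the constant in Theorem \ref{thm:main}(1) cannot be improved by a universal factor larger than two.

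\end{document}
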